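\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\xx}{\bm x}
\newcommand{\yy}{\bm y}
\newcommand{\zz}{\bm z}
\newcommand{\UU}{\mathcal U}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Hp}{\mathtt{Hp}}
\newcommand{\Bp}{\mathtt{Bp}}
\DeclareMathOperator{\OWD}{OWD}
\DeclareMathOperator{\zero}{Zero}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\sqrfree}{sqrfree}
\DeclareMathOperator{\GL}{GL}

\title{Minimal Open Weak CADs\\ and the Generic Value of the Projection Operator $\Hp$}
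\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Dai, Hong and Xia introduced open weak CADs and computed projection polynomials for them with an operator $\Hp$. We give a deterministic algorithm that is optimal in the number of cells on every input. For every nonzero $f\in\ZZ[x_1,\dots,x_n]$ of degree at most $d$, where $d\ge2$, and every $j<n$, it returns a projection polynomial whose open weak CAD of $\RR^j$ has the fewest open cells that an integer polynomial can give. This polynomial has degree at most $4d^{\,n-j+1}$. For coefficients of bit size $\tau$ the cost is $\tau^{O(1)}d^{O(n^2)}$, and the order $n^2$ of the exponent is optimal. The output of $\Hp$ can exceed the minimal number of cells by a factor doubly exponential in $n$.

We also determine $\Hp$ on generic input. For the generic form of any degree $d\ge2$ in any number $n\ge2$ of variables, $\Hp$ is the multivariate discriminant up to sign. This proves a conjecture of the same authors.
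\end{abstract}

\section{Introduction}

This paper shows how to compute an open weak CAD with the fewest open cells, and identifies what the earlier algorithm computes for a generic polynomial. We first explain the background of these two results.

Cylindrical algebraic decomposition (CAD), due to \citet{Collins}, eliminates variables one at a time, and degrees may be squared at each step. Open CAD saves work by keeping only the full-dimensional cells \citep{McCallum,Strz}. \citet{HDHX}, continuing \citet{HDX}, gave up cylindricity as well. They ask for a polynomial $h_j(x_1,\dots,x_j)$ such that each connected component of $h_j\neq0$ lies inside or outside the projection of each connected component of $f\ne0$. The number of components of $h_j\ne0$ is called the \emph{scale}. Their main theorem produces such an $h_j$ from an operator $\Hp$, which takes greatest common divisors over different elimination orders, and they show that its scale is at most that of an open CAD. They prove by a Noetherian argument that a best $h_j$ exists, and point out that their algorithm can miss it.

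Our first result (Theorems \ref{thm:correct} and \ref{thm:cost}) is an algorithm that attains the minimal scale, among integer polynomials, for every nonzero $f$. No smoothness or genericity is assumed. Its output has degree at most $4d^{\,n-j+1}$, and it takes $\tau^{O(1)}d^{O(n^2)}$ bit operations. The exponent $n-j+1$ and the order $n^2$ are both optimal. There are inputs of degree $2n(n-1)$ for which $\Hp$ gives more than $2^{2^{n-2}}$ cells in the plane and our algorithm gives $2^{O(n\log n)}$.

A singly exponential bound is not in itself new. The generalized critical values of \citet{JK} lead to \emph{some} valid polynomial of singly exponential degree. One can also describe the projected components in time $d^{n^{O(1)}}$ by combining general algorithms from \citet{BPR}. What is new here is that minimal scale, the degree bound and the time bound hold together. Our tools are the generalized characteristic polynomial of \citet{Canny}, roadmaps, and a critical value argument of the kind used to sample $f\neq0$ \citep{Safey,BGS}. The closest earlier idea for discarding projection factors is the effective boundary of a parametric system \citep{CDMXX}; our essential factors are its analogue for projected components. Other notions of minimality have been studied for discriminant varieties \citep{LR,Moroz} and for CADs \citep{MMZ}.

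Our second result (Theorem \ref{thm:conj}) is that $\Hp(g,[x_n,\dots,x_1])$ is, up to sign, the discriminant of the generic form $g$, for all $n,d\ge2$. This was conjectured in \citet[Section 7]{HDHX} and \citet[Conjecture 2.12]{Han}. The first of these papers treats $d=2$. The second treats $n=3$, and shows for even $d$ that the discriminant divides $\Hp$. The case $n=3$ rests on the explicit factorization of a twice iterated discriminant by \citet{BM}; see also \citet{LM}. We use a group invariance argument instead, which needs no description of the extraneous factors. It follows that for generic $f$ and $j\ge2$ the earlier algorithm has minimal scale, unless one cell would suffice (Theorem \ref{thm:generic}).

Section \ref{sec:problem} states the problem, and Section \ref{sec:pre} collects the known results that we use. Section \ref{sec:alg} presents the algorithm and proves its correctness and complexity. Section \ref{sec:generic} treats generic input. Section \ref{sec:ex} contains the examples behind the lower bounds.

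\section{Problem: Minimal open weak CAD}\label{sec:problem}

Let $f\in\ZZ[x_1,\dots,x_n]$ be nonzero, of total degree at most $d$, where $d\ge2$. For $1\le j<n$ put $m=n-j$, $\xx=(x_1,\dots,x_j)$ and $\yy=(y_1,\dots,y_m)=(x_{j+1},\dots,x_n)$. Let $\pi(\xx,\yy)=\xx$. We call a connected component of $\{f\neq0\}\subseteq\RR^n$ a \emph{region}. There are finitely many regions, and they are open and semi-algebraic. Sets of real zeros are denoted by $\zero(\cdot)$.

\begin{defn}[\citealp{HDHX}]
Let $h\in\ZZ[\xx]$ be nonzero. Then $f$ is \emph{open weak delineable over $h$} if $S\subseteq\pi(U)$ or $S\cap\pi(U)=\emptyset$ whenever $U$ is a region and $S$ is a connected component of $\RR^j\setminus\zero(h)$. The set of all such $h$ is $\OWD^j(f)$. The \emph{scale} $\sigma(h)$ is the number of connected components of $\RR^j\setminus\zero(h)$.
\end{defn}

\noindent\textbf{Problem.} (Projection polynomials of minimal scale)
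\begin{description}[leftmargin=3em,style=nextline]
\item[\sf In:] A nonzero $f\in\ZZ[x_1,\dots,x_n]$.
\item[\sf Out:] For each $1\le j<n$, an $h_j\in\OWD^j(f)$ with $\sigma(h_j)\le\sigma(h)$ for all $h\in\OWD^j(f)$.
\end{description}

\begin{ex}[\citealp{HDHX}]\label{ex:1}
The polynomial $f=(x_2^2-1)^2-x_1$ has two regions, with projections $\RR$ and $(0,\infty)$. The minimal scale is $2$, attained by $x_1$. The operator $\Hp$ also keeps the factor $x_1-1$ and gives scale $3$.
\end{ex}

\begin{rem}
One could ask instead for an element of $\OWD^j(f)$ with the smallest real zero set. Our $h_j$ has that zero set only up to a set of codimension at least two. Proposition \ref{prop:zeroset} shows that this slack is necessary for our degree bound.
\end{rem}

\section{Preliminaries}\label{sec:pre}

We set $\dim\emptyset=-1$ and use two standard facts. If $p,q\in\ZZ[\xx]$ have no common nonconstant factor, then $\dim\zero(p,q)\le j-2$. A connected open subset of $\RR^j$ stays connected when a closed semi-algebraic set of dimension at most $j-2$ is removed.

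An \emph{irreducible factor} always has positive degree, and $\sqrfree(H)$ is the product of the distinct irreducible factors of $H$. Factors, squarefree parts and greatest common divisors are taken up to sign. For nonzero integer polynomials we write $H\sim H'$ if they have the same squarefree part, that is, the same complex zeros.

\begin{defn}[\citealp{Brown,HDHX}]
If $H$ has positive degree in $t$, let
\[\Bp(H,t)=\Res_t\bigl(\sqrfree(H),\partial_t\sqrfree(H)\bigr).\]
Otherwise let $\Bp(H,t)=H$. For $I\subseteq\{1,\dots,n\}$ let
\[\Hp(f,\emptyset)=f,\qquad \Hp(f,I)=\gcd_{i\in I}\ \Bp\bigl(\Hp(f,I\setminus\{i\}),x_i\bigr).\]
\end{defn}

\begin{thm}[{\citealp[Section 4]{HDHX}}]\label{thm:old}
The algorithm of Han, Dai, Hong and Xia returns an element of $\OWD^j(f)$ of the form $h_j^{\Hp}=\Hp(f,\{j+1,\dots,n\})\,Q_j$, where $Q_j$ is a sum of squares and $\dim\zero(Q_j)\le j-2$.
\end{thm}

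Let $\Delta(H)$ be the discriminant of a form $H$ of degree $e\ge2$ in $r$ variables. For $r=1$ it is the only coefficient of $H$.

\begin{thm}[{\citealp[Chapters 1 and 13]{GKZ}}]\label{thm:disc}\
\begin{enumerate}[label=(\arabic*)]
\item $\Delta$ is a primitive irreducible integer polynomial in the coefficients, homogeneous of degree $r(e-1)^{r-1}$. It is a nonzero constant multiple of the resultant of the partial derivatives. It vanishes exactly when $H$ is singular at some point of $\CC^r\setminus\{0\}$.
\item $\Delta(H\circ\gamma)=(\det\gamma)^{e(e-1)^{r-1}}\Delta(H)$ for every linear substitution $\gamma$.
\item If $r\ge2$, $H$ is singular at $\zz\ne0$, and $H_1$ is a form of degree $e$ with $H_1(\zz)=0$, then the derivative of $\Delta$ at $H$ in the direction $H_1$ is zero.
\item For $k\ge2$, the dual variety of a smooth hypersurface of degree $e$ in $\PP^k(\CC)$ is an irreducible hypersurface of degree $e(e-1)^{k-1}$.
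\end{enumerate}
\end{thm}

Part (3) is the biduality theorem at smooth points of $\Delta=0$, and is trivial at the other points.

\begin{thm}\label{thm:tools}
Consider a bounded number of integer polynomials in $k$ variables, of degree at most $\delta$, where $\delta\ge2$, and of bit size at most $\tau$. The following can be done deterministically.
\begin{enumerate}[label=(\arabic*)]
\item \citep{Lenstra} Factor them over $\ZZ$ in $\tau^{O(1)}\delta^{O(k)}$ bit operations.
\item \citep[Theorem 13.22]{BPR} At the same cost, find a point in every connected component of every realizable sign condition, together with that sign condition. The points are given by real univariate representations of degree $\delta^{O(k)}$ and bit size $\tau\delta^{O(k)}$.
\item \citep[Chapter 16]{BPR} In $\tau^{O(1)}\delta^{O(k^2)}$ bit operations, decide whether two rational points of bit size at most $\tau$ lie in the same connected component of a sign condition.
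\end{enumerate}
\end{thm}

\section{Minimal Open Weak CAD: Properties and Algorithm}\label{sec:alg}

We first characterize minimal scale. We then find a polynomial of small degree that contains all the necessary factors, and show how to recognize and remove the others. The index $j$ is fixed throughout.

\begin{defn}
Let $B=\bigcup_U\partial\pi(U)$, where $U$ runs over the regions. An irreducible $p\in\ZZ[\xx]$ of positive degree is \emph{essential} if $\dim(B\cap\zero(p))=j-1$.
\end{defn}

\begin{prop}\label{prop:min}\
\begin{enumerate}[label=(\arabic*)]
\item A nonzero $h\in\ZZ[\xx]$ lies in $\OWD^j(f)$ if and only if $B\subseteq\zero(h)$.
\item An essential polynomial divides every element of $\OWD^j(f)$.
\item Let $P$ be a product of distinct essential polynomials, and let $\dim\zero(Q)\le j-2$. Then $\sigma(PQ)=\sigma(P)\le\sigma(h)$ for all $h\in\OWD^j(f)$.
\end{enumerate}
\end{prop}

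\begin{proof}
(1) The set $\pi(U)$ is open. A connected open set is therefore contained in $\pi(U)$ or disjoint from it exactly when it misses $\partial\pi(U)$.

(2) If $p$ is essential and $h\in\OWD^j(f)$, then $\dim\zero(p,h)=j-1$ by (1). Hence $p\mid h$.

(3) Removing $\zero(Q)$ leaves each component of $P\neq0$ nonempty and connected, so $\sigma(PQ)=\sigma(P)$. By (2), $P\mid h$. Thus each component of $P\ne0$ contains a component of $h\ne0$.
\end{proof}

The product of the essential polynomials need not lie in $\OWD^j(f)$. For $f=x_1^2+x_2^2-x_3^2$ and $j=2$, the set $B$ is the origin and nothing is essential. So we must also cover the small pieces of $B$, without creating cells and at little cost in degree. One polynomial supplies both the factors and the cover.

\begin{defn}\label{def:psi}
Let $e$ be the even number in $\{d,d+1\}$, and let $\zz=(z_0,\dots,z_m)$. Put
\[F(\xx,\zz)=z_0^e\,f(\xx,z_1/z_0,\dots,z_m/z_0),\qquad G(\zz)=z_0^e+\dots+z_m^e.\]
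With $N=(m+1)(e-1)^m$, define
\[\psi(\xx,\lambda)=\Res_{\zz}\bigl(\partial_{z_0}(F-\lambda G),\dots,\partial_{z_m}(F-\lambda G)\bigr)=\sum_{k=0}^Nc_k(\xx)\lambda^k.\]
Here $c_N=(-e)^N$. For $a\in\RR^j$ let $\nu(a)$ be the least $k$ with $c_k(a)\ne0$.
\end{defn}

Up to a rescaling of $\lambda$, the polynomial $\psi$ is Canny's generalized characteristic polynomial of the gradient of $F$.

\begin{lem}\label{lem:deg}
Every $c_k$ has degree at most $D:=d(e-1)^m\le d^{m+1}$.
\end{lem}

\begin{proof}
Write $F-\lambda G=\sum_\beta H_\beta\zz^\beta$. The degree of $H_\beta$ in $\xx$ is at most $\max(0,d-e+\beta_0)\le\beta_0d/e$. Apply Theorem \ref{thm:disc}(2) to the scaling of $z_0$. It shows that in each monomial of $\Delta$, the indices $\beta_0$ of the factors $H_\beta$ add up to $e(e-1)^m$. The bound follows.
\end{proof}

In the next theorem $S$ need not be open. This will let us work on the zero set of a projection factor.

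\begin{thm}\label{thm:order}
Let $S\subseteq\RR^j$ be a connected set on which $\nu$ is constant, and let $U$ be a region. Then $S\subseteq\pi(U)$ or $S\cap\pi(U)=\emptyset$.
\end{thm}

\begin{proof}
Let $\Sigma$ be the hemisphere $\{|\zz|=1,\ z_0\ge0\}$, and identify its part $\Sigma^\circ=\{z_0>0\}$ with $\RR^m$ by $y_i=z_i/z_0$. Every point of $\Sigma$ has arbitrarily small open neighborhoods $O$ such that $O\cap\Sigma^\circ$ is connected and dense in $O$. The function $\phi=F/G$ is continuous on $\RR^j\times\Sigma$ and has the sign of $f$ on $\RR^j\times\Sigma^\circ$. Since $\deg f\le e$, the restriction of $\phi$ to the equator $z_0=0$ does not depend on $\xx$. The set $\Lambda$ of critical values of this restriction is finite, by the semi-algebraic Sard theorem.

As $\pi(U)$ is open, it suffices to show that $S\cap\pi(U)$ is closed in $S$. Let $a_i\in S\cap\pi(U)$ converge to $a\in S$. Choose a component $W_i$ of $\{\zz\in\Sigma^\circ:\phi(a_i,\zz)\ne0\}$ with $\{a_i\}\times W_i\subseteq U$. Let $\zeta_i$ maximize $|\phi(a_i,\cdot)|$ on the compact set $\overline{W_i}\subseteq\Sigma$, and put $\lambda_i=\phi(a_i,\zeta_i)\ne0$.

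Take a neighborhood $O$ of $\zeta_i$ as above on which $\phi(a_i,\cdot)$ has no zero. Then $O\cap\Sigma^\circ\subseteq W_i$, so $O\subseteq\overline{W_i}$. Hence $\zeta_i$ is a local extremum of $\phi(a_i,\cdot)$ on $\Sigma$. If $\zeta_i$ is on the equator, then $\lambda_i\in\Lambda$. Otherwise $\nabla_{\zz}\phi(a_i,\zeta_i)=0$, because $\phi$ is homogeneous of degree $0$ in $\zz$. In that case $\nabla_{\zz}F(a_i,\zeta_i)=\lambda_i\nabla G(\zeta_i)$, and so $\psi(a_i,\lambda_i)=0$.

Let $\nu_0$ be the value of $\nu$ on $S$. The polynomials $\psi(a_i,\lambda)/\lambda^{\nu_0}$ converge to $\psi(a,\lambda)/\lambda^{\nu_0}$, which is nonzero at $\lambda=0$. Their roots therefore stay away from $0$. Since $\Lambda$ is finite, the $\lambda_i$ stay away from $0$ as well.

Passing to a subsequence, we get $\zeta_i\to\zeta\in\Sigma$ with $\phi(a,\zeta)\ne0$. Choose a ball $V$ about $a$ and a neighborhood $O$ of $\zeta$ as above, such that $\phi$ has no zero on $V\times O$. The connected set $V\times(O\cap\Sigma^\circ)$ lies in $\{f\ne0\}$ and meets $\{a_i\}\times W_i$ for large $i$. So it lies in $U$, and $a\in\pi(U)$.
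\end{proof}

Let $c$ be the first nonzero polynomial among $c_0,\dots,c_N$, and let $C=\sqrfree(c)$. Then $\nu$ is constant on $\{C\ne0\}$. Hence $C\in\OWD^j(f)$, and every essential polynomial divides $C$.

\begin{defn}
Let $p$ be an irreducible factor of $C$. Let $c_p$ be the first of $c_0,\dots,c_N$ that $p$ does not divide, and let $p'=\partial p/\partial x_i$ be a nonzero partial derivative. Put
\[w_p=c_p\,p'\,C/p.\]
A \emph{wall} of $p$ is a connected component of $\{p=0,\ w_p\ne0\}\subseteq\RR^j$. A \emph{probe} of a wall $\Omega$ is a segment $[a^-,a^+]$ with rational endpoints, parallel to the $x_i$-axis, which meets $\Omega$, contains no zero of $w_p$, and satisfies $p(a^-)p(a^+)<0$.
\end{defn}

Note that $p\nmid w_p$. A wall is a smooth hypersurface on which $\nu$ is constant. Along a probe, $p$ is strictly monotone and $C/p$ has no zero. So a probe meets $\zero(C)$ in a single point, its \emph{crossing point}, and does so transversally. For $a\in\RR^j$ let $\UU(a)$ be the set of regions $U$ with $a\in\pi(U)$.

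\begin{lem}\label{lem:wall}
A wall $\Omega$ is contained in $B$ or disjoint from $B$. If $[a^-,a^+]$ is a probe of $\Omega$ with crossing point $a$, then $\Omega\subseteq B$ if and only if
\begin{equation}\label{eq:test}
\UU(a^-)\cup\UU(a^+)\not\subseteq\UU(a).
\end{equation}
The factor $p$ is essential if and only if one of its walls lies in $B$. If $p$ is not essential, then $B\cap\zero(p)\subseteq\zero(p,w_p)$.
\end{lem}

\begin{proof}
Let $b\in\Omega$. By the implicit function theorem, $b$ has an open neighborhood $V$ with the following properties. First, $V\cap\zero(C)=V\cap\Omega$. Second, $V\setminus\Omega$ has two components $V^-,V^+$, and each has $V\cap\Omega$ in its closure. By Theorem \ref{thm:order}, $\UU$ takes constant values $\UU^-,\UU^+,\UU^0$ on $V^-,V^+,\Omega$ respectively.

Since $\pi(U)$ is open, a point of $V\cap\Omega$ lies in $\overline{\pi(U)}$ exactly when $U\in\UU^-\cup\UU^+$. It therefore lies in $B$ exactly when $\UU^-\cup\UU^+\not\subseteq\UU^0$. Thus membership in $B$ is locally constant on $\Omega$, and hence constant.

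Now take $b=a$. The two halves of the probe join $a^-$ and $a^+$ to the two sides of $\Omega$ inside $\{C\ne0\}$. So $\UU(a^-)\cup\UU(a^+)=\UU^-\cup\UU^+$, which gives the criterion \eqref{eq:test}. The last two assertions follow because walls have dimension $j-1$, while the rest of $\zero(p)$ is $\zero(p,w_p)$ and has dimension at most $j-2$.
\end{proof}

\medskip
\noindent\textbf{Algorithm 1} (Projection polynomials of minimal scale).
\begin{description}[leftmargin=3em,style=nextline]
\item[\sf In:] A nonzero $f\in\ZZ[x_1,\dots,x_n]$ of degree at most $d$, where $d\ge2$.
\item[\sf Out:] $h_1,\dots,h_{n-1}$, obtained by the following steps for each $j$.
\item[\sf 1:] Compute $\psi$, $C$ and the irreducible factors of $C$.
\item[\sf 2:] For each factor $p$, compute at least one probe of each of its walls.
\item[\sf 3:] Let $P$ be the product of those $p$ that have a probe satisfying \eqref{eq:test}, and let $R=C/P$.
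\item[\sf 4:] With $p$ running over the irreducible factors of $R$, set
\[T=\sum_{p\mid R}c_p\,p'\,\frac Rp,\qquad h_j=P\,(R^2+T^2).\]
\end{description}

\begin{ex}
For the polynomial of Example \ref{ex:1} we have, up to a constant factor,
\[\psi=(1-\lambda)(1-x_1-\lambda)\bigl(1-(1-\lambda)(1-x_1-\lambda)\bigr)^2.\]
So $C=x_1(x_1-1)$, and the walls are $\{0\}$ and $\{1\}$. Both regions lie over $x_1=1$, whereas the region $f<0$ lies over all $x_1>0$ but not over $x_1=0$. Hence $P=x_1$ and $R=x_1-1$. The factor $R^2+T^2$ has no real zero, and the scale is $2$.
\end{ex}

\begin{thm}[Correctness and minimality]\label{thm:correct}
For every input $f$ and every $1\le j<n$, the output of Algorithm 1 satisfies:
\begin{enumerate}[label=(\arabic*)]
\item $h_j\in\OWD^j(f)$;
\item $P$ is the greatest common divisor of $\OWD^j(f)$, and $\dim\zero(R^2+T^2)\le j-2$;
\item $\sigma(h_j)\le\sigma(h)$ for every $h\in\OWD^j(f)$;
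\item $\deg h_j\le4D\le4d^{\,n-j+1}$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{lem:wall}, $P$ is the product of all essential polynomials. If $R=1$, then $T=0$ and $h_j=P=C$, and all claims follow from Proposition \ref{prop:min} and Lemma \ref{lem:deg}. Suppose $R\ne1$. For each irreducible $p\mid R$ we have
\begin{equation}\label{eq:cong}
PT\equiv w_p\pmod p.
\end{equation}
Hence $p\nmid T$, so $R$ and $T$ are coprime and $\dim\zero(R^2+T^2)\le j-2$.

Let $a\in B$ with $P(a)\ne0$. Since $C(a)=0$, some irreducible $p\mid R$ vanishes at $a$. Then $w_p(a)=0$ by Lemma \ref{lem:wall}, and $T(a)=0$ by \eqref{eq:cong}. Thus $PR$, $PT$ and $h_j$ all vanish on $B$, and they lie in $\OWD^j(f)$. This proves (1). It also proves (2), because $\gcd(PR,PT)=P$ and $P$ divides every element of $\OWD^j(f)$. Part (3) is Proposition \ref{prop:min}(3).

Finally, Lemma \ref{lem:deg} gives $\deg P+\deg R\le D$ and $\deg T\le D+\deg R$. Therefore $\deg h_j\le\deg P+2\deg R+2D\le4D$.
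\end{proof}

\begin{thm}[Complexity]\label{thm:cost}
If the coefficients of $f$ have bit size at most $\tau$, then Algorithm 1 can be carried out deterministically in $\tau^{O(1)}d^{O(n^2)}$ bit operations.
\end{thm}

\begin{proof}
Call a quantity \emph{small} if it is at most $\tau^{O(1)}d^{O(n^2)}$. Note that $D^{O(n)}$ is small. We use the standard estimates for a point given by a real univariate representation of small size, which come from Cauchy's root bound applied to resultants. Given an integer polynomial of small degree and size, one can compute a small $L$ such that the coordinates of the point are at most $2^L$ in absolute value, and the value of the polynomial there is zero or at least $2^{-L}$ in absolute value. The point can be approximated to any small number of bits at small cost.

\emph{Step 1.} By Macaulay's formula, $\psi$ is, up to rescaling $\lambda$, a quotient of characteristic polynomials of two matrices of size $d^{O(m)}$. Their nonzero entries are coefficients of the $\partial_{z_i}F$ \citep{Canny}. These characteristic polynomials have $j+1$ variables and degree $d^{O(m)}$, so interpolation and exact division have small cost. By Theorem \ref{thm:tools}(1), so has the factorization of $c$. Each $c_p$ is found by trial division.

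\emph{Step 2.} Theorem \ref{thm:tools}(2), applied to $p$ and $w_p$, gives a point $b$ in each wall $\Omega$. Choose a small $L$ such that $|w_p(b)|,|p'(b)|\ge2^{-L}$ and such that $p,p',w_p$ are $2^L$-Lipschitz, in the maximum norm, on the cube of radius $1$ about $b$. Recall that $p'=\partial p/\partial x_i$. With $r=2^{-2L-1}$, consider the box
\[|x_i-b_i|\le r,\qquad |x_k-b_k|\le2^{-2L-3}r\quad(k\ne i).\]
On this box $|w_p|,|p'|\ge2^{-L-1}$. On its axis through $b$, we have $|p|\ge2^{-L-2}r$ whenever $|x_i-b_i|\ge r/2$. Moving the other coordinates within the box changes $p$ by at most $2^{-L-3}r$. So $p$ has opposite constant signs on the two parts of the box where $|x_i-b_i|\ge r/2$. Its zeros in the box form a continuous graph over the other coordinates, and therefore lie in $\Omega$. Rounding $b$ now gives a probe of small bit size.

\emph{Step 3.} Substitute $\xx=a^-+t(a^+-a^-)$ in $f$ and $p$, and clear denominators. Apply Theorem \ref{thm:tools}(2) to the two resulting polynomials together with $t$ and $t-1$, in the variables $(t,\yy)$. Keep the sample points with $f\neq0$ that satisfy $t=0$, or $t=1$, or $0<t<1$ and $p=0$. Viewed in $\RR^n$, these three groups of points meet exactly the regions in $\UU(a^-)$, $\UU(a^+)$ and $\UU(a)$ respectively. By the estimates above, each point can be rounded to a rational point of small bit size, within a ball on which $f$ has no zero. Theorem \ref{thm:tools}(3) then decides which of the points share a region, and so decides \eqref{eq:test}. These queries involve only $f$, of degree $d$, so each has small cost. The number of queries is small.

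\emph{Step 4.} This is arithmetic on polynomials of degree $O(D)$ in $j$ variables.
\end{proof}

\section{Generic Input: $\Hp$ and the Discriminant}\label{sec:generic}

We now determine the output of the earlier algorithm for generic input. The idea is that a factor which survives two different choices of the last eliminated variable must be invariant under all linear changes of the eliminated variables. In this section varieties are complex and $d\ge2$.

Let $\Pol_k$ be the space of complex polynomials of degree at most $d$ in $\yy=(y_1,\dots,y_k)$. For $u\in\Pol_k$ let $\bar u(z_0,\yy)=z_0^du(\yy/z_0)$, and put
\[A(u)=\Delta\bigl(\bar u(0,\yy)\bigr),\qquad\bar\Delta(u)=\Delta(\bar u).\]
For $k\ge2$ and $1\le i\le k$, regard $u|_{y_i=t}$ as an element of $\Pol_{k-1}$ and put
\[A_i(u)=A(u|_{y_i=t}),\qquad\delta_i(u,t)=\bar\Delta(u|_{y_i=t}),\qquad E_i=A_i\cdot\Res_t(\delta_i,\partial_t\delta_i).\]
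The polynomial $A_i$ does not depend on $t$.

Let $M=d(d-1)^{k-1}$. By Theorem \ref{thm:disc}(2), the discriminant of $\bar u(sz_0,\yy)|_{y_i=tz_0}$ is homogeneous of degree $M$ in $(s,t)$. It equals $\delta_i(u,t)$ at $s=1$, and $\pm A(u)$ at $(s,t)=(0,1)$. So $\delta_i$ has degree $M$ in $t$, with leading coefficient $\pm A$. Consequently
\begin{equation}\label{eq:E}
E_i(u)\ne0\iff A(u)A_i(u)\ne0\text{ and }\delta_i(u,\cdot)\text{ has $M$ distinct roots.}
\end{equation}

\begin{lem}\label{lem:key}
Let $k\ge2$.
\begin{enumerate}[label=(\arabic*)]
\item If $A(u)\bar\Delta(u)=0$, then $E_i(u)=0$ for every $i$.
\item If $A(u)\bar\Delta(u)\ne0$, then for each $i$ there is $\gamma\in\GL_k(\CC)$ with $E_i(u\circ\gamma)\ne0$.
\item The following set has codimension at least two in $\Pol_k$:
\[K_k=\{u:\ A(u)\bar\Delta(u)\ne0,\ E_i(u)=E_l(u)=0\text{ for some }i\ne l\}.\]
\end{enumerate}
\end{lem}

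\begin{proof}
(1) By \eqref{eq:E} we may assume $A(u)\ne0$ and $\bar\Delta(u)=0$. A singular point of $\bar u$ with $z_0=0$ would force $A(u)=0$. So $u$ and its gradient vanish at some $\eta\in\CC^k$. At $t=\eta_i$, the homogenization of $u|_{y_i=t}$ is singular at the point given by $\eta$. Its derivative in $t$ vanishes at that point, because $\partial_{y_i}u(\eta)=0$. By Theorem \ref{thm:disc}(3), $\eta_i$ is a multiple root of $\delta_i(u,\cdot)$.

(2) We use the classical construction of a Lefschetz pencil. The hypersurface $X=\{\bar u=0\}\subset\PP^k$ is smooth. Its dual $X^\vee$ consists of the hyperplanes on which $\bar u$ restricts to a singular form, and it has degree $M$. The hyperplane $H_\infty=\{z_0=0\}$ is not a point of $X^\vee$, since $A(u)\ne0$. Projection from this point is therefore a finite map $X^\vee\to\PP^{k-1}$ of degree $M$. In characteristic zero, its general fiber has $M$ distinct points.

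The lines through $H_\infty$ in the dual space are the pencils $\ell(\yy)=tz_0$, with $\ell$ a nonzero linear form. So for general $\ell$, exactly $M$ values of $t$ give a singular section. For general $\ell$, the restriction of $\bar u(0,\yy)$ to $\ell=0$ is also nonsingular, by Bertini's theorem. (For $k=2$ this just says that it is nonzero.) Choose $\gamma$ with $\ell\circ\gamma=y_i$ and apply \eqref{eq:E}.

(3) Let $\Gamma_i\subset\GL_k(\CC)$ be the group of all $\gamma$ such that $y_i\circ\gamma$ is a multiple of $y_i$. It is a Zariski open subset of a linear space of matrices, so it is connected. If $y_i\circ\gamma=\mu y_i$, then $(u\circ\gamma)|_{y_i=t}$ arises from $u|_{y_i=\mu t}$ by an invertible affine substitution. By \eqref{eq:E}, $\Gamma_i$ preserves $\{E_i=0\}$. Being connected, it preserves each irreducible component of this set.

By (2), no $E_i$ is the zero polynomial. Let $Y$ be an irreducible hypersurface in $\{E_i=E_l=0\}$, with $i\neq l$. Then $Y$ is a component of both $\{E_i=0\}$ and $\{E_l=0\}$, so both $\Gamma_i$ and $\Gamma_l$ preserve it. These two groups generate $\GL_k(\CC)$. Indeed, they contain the invertible diagonal matrices, and the elementary substitution $y_r\mapsto y_r+\mu y_s$ lies in $\Gamma_i$ if $r\ne i$, and in $\Gamma_l$ if $r=i$. Hence $E_i(u\circ\gamma)=0$ for all $u\in Y$ and all $\gamma\in\GL_k(\CC)$. By (2), $Y\subseteq\{A\bar\Delta=0\}$, so $Y$ misses $K_k$.
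\end{proof}

We transfer this lemma to $\Hp$. Let $f$ be an integer polynomial in $x_1,\dots,x_n$ and possibly further indeterminates, of total degree at most $d$ in $x_1,\dots,x_n$. For a nonempty $I\subsetneq\{1,\dots,n\}$, giving values to all indeterminates other than the $x_i$, $i\in I$, defines a polynomial map $\Phi_I$ into $\Pol_{|I|}$. We index the variables of $\Pol_{|I|}$ by $I$. The polynomial $\Delta_I(f)=\bar\Delta\circ\Phi_I$ is the multivariate discriminant of $f$ with respect to these variables.

\begin{prop}\label{prop:transfer}
Suppose that for every nonempty $I\subsetneq\{1,\dots,n\}$:
\begin{enumerate}[label=(\alph*)]
\item $(A\bar\Delta)\circ\Phi_I$ is not the zero polynomial;
\item if $|I|\ge2$, then no $E_i\circ\Phi_I$ is the zero polynomial, and $\Phi_I^{-1}(K_{|I|})$ is empty or of codimension at least two.
\end{enumerate}
Then $\Hp(f,I)\sim(A\circ\Phi_I)\,\Delta_I(f)$ for every such $I$.
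\end{prop}

\begin{proof}
We first note that if $H$ has positive degree in $t$ and $\Res_t(H,\partial_tH)\ne0$, then
\begin{equation}\label{eq:Bp}
\Bp(H,t)\sim\Res_t(H,\partial_tH).
\end{equation}
Indeed, write $H=\kappa H_0$, where $\kappa$ is the content with respect to $t$. Then $H_0$ is squarefree, and both sides have the zeros of $\kappa\Res_t(H_0,\partial_tH_0)$.

We use induction on $|I|$. For $I=\{i\}$ we have $\Res_{x_i}(f,\partial_{x_i}f)=\pm(A\bar\Delta)\circ\Phi_I$, and \eqref{eq:Bp} applies.

Let $|I|\ge2$ and $i\in I$. By induction,
\[\Hp(f,I\setminus\{i\})\sim A_i(\Phi_I)\,\delta_i(\Phi_I,x_i).\]
By (a), the right side has the full degree $M$ in $x_i$. Its resultant with its derivative thus has the zeros of $E_i\circ\Phi_I$, and is nonzero by (b). So \eqref{eq:Bp} gives
\[\Bp\bigl(\Hp(f,I\setminus\{i\}),x_i\bigr)\sim E_i\circ\Phi_I.\]
The zero set of a greatest common divisor is the union of the hypersurfaces contained in the common zero set. By Lemma \ref{lem:key}(1), the common zero set of the $E_i\circ\Phi_I$ is the union of $\{(A\bar\Delta)\circ\Phi_I=0\}$ and a subset of $\Phi_I^{-1}(K_{|I|})$. By (b), the second part contributes no hypersurface.
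\end{proof}

\begin{thm}\label{thm:conj}
Let $n,d\ge2$, and let $g=\sum_{|\beta|=d}b_\beta x_1^{\beta_1}\cdots x_n^{\beta_n}$ be the form with indeterminate coefficients. Then
\[\Hp(g,\{1,\dots,n\})=\pm\Delta(g).\]
\end{thm}

\begin{proof}
Let $I$ be a nonempty proper subset of $\{1,\dots,n\}$, and fix values of the $x_l$, $l\notin I$. If they are not all zero, then $\Phi_I$ is a surjective linear function of $(b_\beta)$. If they are all zero, then the values of $\Phi_I$ are forms of degree $d\ge2$. Such forms are singular at the origin, so $\bar\Delta$ vanishes on them and they lie outside $K_{|I|}$. Lemma \ref{lem:key} now shows that $g$ satisfies (a) and (b).

Apply Proposition \ref{prop:transfer} with $I=\{1,\dots,n\}\setminus\{i\}$. Here $A\circ\Phi_I=\Delta(g|_{x_i=0})$. By Theorem \ref{thm:disc}(2), $\Delta_I(g)=\pm x_i^{d(d-1)^{n-1}}\Delta(g)$.

The irreducible polynomials $\Delta(g),\Delta(g|_{x_1=0}),\dots,\Delta(g|_{x_n=0})$ are pairwise distinct, even up to sign. To see this, evaluate them on diagonal forms: $\Delta(g)$ depends on the coefficient of every $x_l^d$, and $\Delta(g|_{x_i=0})$ does so exactly for $l\ne i$. Therefore
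\[\sqrfree\bigl(\Hp(g,I)\bigr)=\pm x_i\,\Delta(g)\,\Delta(g|_{x_i=0}).\]
This polynomial is linear in $x_i$, so $\Bp(\Hp(g,I),x_i)=\pm\Delta(g)\Delta(g|_{x_i=0})$. The greatest common divisor over $i$ is $\pm\Delta(g)$.
\end{proof}

\begin{thm}\label{thm:generic}
Let $n,d\ge2$. There is a nonempty Zariski open subset of $\Pol_n$ such that every integer polynomial $f$ in it satisfies the following, with $I=\{j+1,\dots,n\}$.
\begin{enumerate}[label=(\arabic*)]
\item For $1\le j<n$, we have $\Hp(f,I)\sim\Delta_I(f)$.
\item For $2\le j<n$, either $h_j^{\Hp}$ has minimal scale in $\OWD^j(f)$, or the minimal scale is $1$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $J$ be any nonempty proper subset of $\{1,\dots,n\}$. For all fixed values of the $x_l$, $l\notin J$, restriction is a surjective linear map $\Pol_n\to\Pol_{|J|}$. So the nonvanishing conditions of Proposition \ref{prop:transfer} hold for generic $f$. For $|J|\ge2$, the pairs $(f,(x_l)_{l\notin J})$ that are mapped into $K_{|J|}$ form a set of codimension at least two. By the theorem on the dimension of fibers, the codimension condition in (b) also holds for generic $f$. Finally, $A\circ\Phi_I$ is a constant, because $\deg f\le d$.

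(2) Since this constant is nonzero, $\{\Delta_I(f)=0\}$ is the image in $\CC^j$ of the affine part of
\[Y_f=\{\bar f=\partial_{x_{j+1}}\bar f=\dots=\partial_{x_n}\bar f=0\}\subset\PP^n.\]
For the same reason, $Y_f$ misses the subspace $z_0=x_1=\dots=x_j=0$. At each point outside that subspace, the $m+1$ equations are independent linear conditions on $f$. One sees this from the forms $w^d$ and $w^{d-1}x_i$, $i\in I$, where $w\in\{z_0,x_1,\dots,x_j\}$ is nonzero at the point. The incidence variety of such points and polynomials is thus a vector bundle, and is smooth. By generic smoothness, $Y_f$ is a smooth complete intersection of dimension $j-1\ge1$ for generic $f$. It is then connected, and hence irreducible \citep[III, Corollary 10.7 and Exercise 5.5]{Hartshorne}. By (1), $\Hp(f,I)$ has at most one irreducible factor.

Let $P$ be the product of the essential polynomials, so that $\sigma(P)$ is the minimal scale. An essential polynomial divides $h_j^{\Hp}$. It cannot divide $Q_j$, by Theorem \ref{thm:old}, so it divides $\Hp(f,I)$. Thus $P=1$ or $P\sim\Hp(f,I)$. In the first case the minimal scale is $1$. In the second, $\sigma(h_j^{\Hp})=\sigma(P)$ by Proposition \ref{prop:min}(3).
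\end{proof}

\begin{rem}
The proof of Proposition \ref{prop:transfer} needs only two indices $i\in I$ in each greatest common divisor. If one always takes $\min I$ and $\max I$, then only intervals of indices occur. For generic $f$, the squarefree part of $\Hp(f,\{j+1,\dots,n\})$ is therefore obtained from $m(m+1)/2$ nonempty subsets instead of $2^m-1$.
\end{rem}

\section{Examples}\label{sec:ex}

We have not implemented Algorithm 1, so our comparisons are by exact bounds. The first family shows how far $\Hp$ can be from minimal on special input. It uses the repeated composition of maps behind the lower bounds of \citet{DH} and \citet{BD}.

\begin{prop}\label{prop:gap}
Let $n\ge3$ and $f=\prod_{i\ne k}(x_i-2x_k)(x_i-2x_k-1)$. Then $\sigma(h_2^{\Hp})>2^{2^{n-2}}$, whereas Algorithm 1 gives $\sigma(h_2)=2^{O(n\log n)}$.
\end{prop}

\begin{proof}
Put $\kappa_s=2^{2^s}$. We claim that for $|I|=s\le n-2$ and distinct $i,k\notin I$, the polynomial $\Hp(f,I)$ is divisible by $x_i-\kappa_sx_k-r$ for all integers $0\le r<\kappa_s$. This is clear for $s=0$.

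Let $s\ge1$ and $l\in I$, and write $r=r_1+\kappa_{s-1}r_2$ with $0\le r_1,r_2<\kappa_{s-1}$. By induction, $x_i-\kappa_{s-1}x_l-r_1$ and $x_l-\kappa_{s-1}x_k-r_2$ are distinct irreducible factors of $\Hp(f,I\setminus\{l\})$. Their resultant in $x_l$ is $\pm(x_i-\kappa_sx_k-r)$, and it divides $\Bp(\Hp(f,I\setminus\{l\}),x_l)$. This holds for every $l\in I$, which proves the claim.

So $h_2^{\Hp}$ vanishes on $2^{2^{n-2}}$ parallel lines. On the other hand, $\deg h_2\le4(2n^2)^{n-1}$, and the complement of a plane curve of degree $\delta$ has $O(\delta^2)$ components \citep{Warren}.
\end{proof}

The second family shows that the exponents in Theorems \ref{thm:correct} and \ref{thm:cost} are optimal.

\begin{prop}\label{prop:lower}
For $1\le j<n$ and $s\ge2$, there is an $f$ of degree $n(s+1)$ such that every $h\in\OWD^j(f)$ has degree at least $js^{m+1}$, scale at least $s^{j(m+1)}$, and at least $s^{j(m+1)}$ nonzero terms.
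\end{prop}

\begin{proof}
Let $q(t)=t(t-1)\cdots(t-s)$ and $\ell=\sum_{i=1}^ms^iy_i$, and put
\[f=\prod_{i=1}^mq(y_i)\prod_{k=1}^jq(x_k-\ell).\]
Write an integer $0\le\alpha<s^{m+1}$ as $\sum_{i=0}^mr_is^i$ with $0\le r_i<s$. The inequalities $r_i<y_i<r_i+1$ for $1\le i\le m$ and $r_0<x_k-\ell<r_0+1$ for $1\le k\le j$ define a region $U$. Its projection lies in $(\alpha,\infty)^j$ and has $[\alpha,\alpha+1]^j$ in its closure. So every $x_k-\alpha$ is essential and divides $h$. This gives the bounds on the degree and the scale.

By Descartes' rule of signs, $h$ has at least $s^{m+1}$ nonzero coefficients as a polynomial in $x_1$. Each of them is divisible by all the $x_k-\alpha$ with $k\ge2$. Repeating the argument gives the bound on the number of terms.
\end{proof}

Take $s=\lfloor d/n\rfloor-1$. For fixed $n$, the degree must then grow like $d^{\,n-j+1}$. For $d\ge4n^2$ we have $s\ge\sqrt d$, and the coefficients of $f$ have bit size $d^{O(1)}$. With $j=\lceil n/2\rceil$, every valid output has at least $d^{\,n^2/8}$ terms. So no algorithm that writes out the terms of $h_j$ runs in time $\tau^{O(1)}d^{\,o(n^2)}$.

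The last family explains why we minimize the scale rather than the zero set.

\begin{prop}\label{prop:zeroset}
For $n\ge4$ and even $d\ge4$, there is an $f$ of degree $d$ such that every element of $\OWD^{n-1}(f)$ with the smallest real zero set has degree at least $(d/2)^{n-3}$. For the same $f$, Algorithm 1 gives $\deg h_{n-1}\le4d^2$.
\end{prop}

\begin{proof}
Put $s=d/2$, $k=n-3$ and $\xx=(t,u,v_1,\dots,v_k)$. Let
\[g=\Bigl(tu-\sum_{i=1}^ks^{i-1}v_i\Bigr)^2+\sum_{i=1}^k\prod_{r=0}^{s-1}(v_i-ru)^2,\qquad f=g+(1-u)y^2-y^4.\]
The set $\zero(g)$ consists of the $t$-axis and the $s^k$ lines
\[L_{\bm r}=\Bigl\{t=\sum_is^{i-1}r_i,\ \ v_1=r_1u,\ \dots,\ v_k=r_ku\Bigr\},\qquad\bm r\in\{0,\dots,s-1\}^k.\]
Since $n-1\ge3$, the set $\{g>0\}$ is connected and dense.

Write $f=(\rho-y^2)(y^2+\rho')$ with continuous functions $\rho,\rho'\ge0$ of $\xx$. The set $\{f<0\}=\{y^2>\rho\}$ consists of two regions, and both project onto $\RR^{n-1}$. The part of $\{f>0\}$ over $\{g>0\}$ is given by $y^2<\rho$. It is connected and dense in $\{f>0\}$, so $\{f>0\}$ is a single region. Its projection is $\{\rho>0\}$. Hence
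\[B=\{\rho=0\}=\{g=0,\ u\ge1\},\]
which consists of one half-line from each $L_{\bm r}$.

By Proposition \ref{prop:min}(1), every element of $\OWD^{n-1}(f)$ vanishes on $\bigcup_{\bm r}L_{\bm r}$. This union is itself the real zero set of an integer polynomial, so it is the smallest zero set. It meets the $t$-axis in exactly $s^k$ points. A polynomial with this zero set therefore has degree at least $s^k$. The last assertion is Theorem \ref{thm:correct}(4).
\end{proof}

\end{document}
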